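# Estimating the Class-Prior before a Classifier Can Be Learned: Minimax Limits for Monotone Index Models with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many positive examples are needed to estimate the class-prior from positive and unlabeled data in dimension $d$ when the classes overlap. The input distribution is unknown and log-concave, and the class-posterior is a nondecreasing function of one unknown linear index. The model may be any closed, identifiable family of such problems whose priors are bounded below.

Let $k\ge1$ be an integer. With $d^{k/(k+1)}\ll n\ll d^{(k+1)/(k+2)}$ positive and $n'\gg d$ unlabeled examples, we find the exact limit of the minimax error. It is half the largest gap between the priors of two one-dimensional Gaussian problems in the model whose positive classes share $k$ moments.

For the logistic model with bounded coefficients and slope bounded away from zero, every small fixed error therefore costs $\Theta(d^{2/3})$ positives. For an unknown monotone link with an anchor set of fixed mass, a small fixed error $\epsilon$ costs $d^{1-\Theta(1/\log(1/\epsilon))}$. At these sample sizes, no learned classifier beats a constant prediction by a fixed margin in the worst case. For fixed accuracy the estimator runs in polynomial time, given polynomially many unlabeled examples. Its constants come from a compactness argument and are not explicit.

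## 1 Introduction

In learning from positive and unlabeled data (PU learning), one sample is drawn from the positive class and another from the whole population (Elkan and Noto, 2008; Ward et al., 2009). Unbiased risk minimization (du Plessis et al., 2015) then requires the class-prior $\pi$, which is seldom known.

Kato et al. (2018) proposed to estimate $\pi$ and a classifier in alternation. They proved convergence in population for unrestricted score functions and implemented the method with a linear-logistic model. Their experiments examine the effect of the dimension, and they suggest that the accuracy of the classifier limits that of the prior. This raises two questions. How many positive examples does the prior itself require? Is a good classifier needed at all?

Two kinds of assumption are commonly used to identify $\pi$ when the classes overlap. One is a parametric posterior, usually logistic (Lancaster and Imbens, 1996; Ward et al., 2009). The other is irreducibility (Blanchard et al., 2010), often strengthened to the existence of an *anchor set* containing only positives. Rates in this second setting rest on uniform convergence (Scott, 2015), a margin in a kernel space (Ramaswamy et al., 2016), or a classifier that has already found the anchor (Garg et al., 2021). We know of no guarantee of these kinds that covers a general unknown index with $o(d)$ positives.

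Sublinear sample sizes are known for other tasks. Dicker (2014) and Kong and Valiant (2018) estimate explained variance from $O(\sqrt d)$ labeled examples. Kong and Valiant also estimate the Bayes error of a balanced logistic model with Gaussian inputs, and they obtain exponents of the form $1-1/\log(1/\epsilon)$ when the covariance is unknown. About $\sqrt d$ examples suffice to test halfspaces under rotation-invariant distributions (Balcan et al., 2012; Harms, 2019), and to detect truncation of suitable product distributions by a halfspace (De et al., 2024). The exponent $2/3$ occurs in a different problem, distribution-robust testing (Chen et al., 2026).

We determine the minimax error for the class-prior at every polynomial sample size between $\sqrt d$ and $d$, apart from a sequence of critical exponents. The setting is a monotone index model with an arbitrary unknown log-concave input distribution and $n'\gg d$ unlabeled examples. As a function of $\log n/\log d$, the limiting error is a staircase that can drop only at $2/3,\ 3/4,\ 4/5,\dots$. Each height solves a one-dimensional moment problem, and Gaussian inputs are least favorable. Under the conditions of Section 4, the worst-case costs are as follows.

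| Task | Positive examples |
|---|---|
| Prior, logistic link, small fixed error | $\Theta(d^{2/3})$ |
| Prior, unknown monotone link with an anchor, small fixed error $\epsilon$ | $d^{1-\Theta(1/\log(1/\epsilon))}$ |
| Classifier better than a constant by a fixed margin | $\Omega(d)$ |

The upper bound starts from the mean of the positive class, which is all that linear alternate estimation uses from that class. This vector cannot be learned from $o(d)$ examples. However, its contractions with the higher cumulants of a log-concave distribution can be learned. We show that they either lead to the whole link or certify that the problem is Gaussian.

## 2 Formulation of PU Learning

An *instance* is a triple $I=(P,\ell,\eta)$. Here $P$ has a log-concave density on $\mathbb R^d$, the index $\ell$ is an affine function with mean $0$ and variance $1$ under $P$, and the link $\eta:\mathbb R\to[0,1]$ is nondecreasing. We set
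$$p(y=+1\mid x)=\eta(\ell(x)),\qquad \pi=\mathbb E_P\,\eta(\ell(X)),\qquad u=\eta/\pi .$$
The positive class has distribution $P_+(dx)=u(\ell(x))P(dx)$, with expectation $\mathbb E_+$. We observe independent i.i.d. samples
$$x_1,\dots,x_n\sim P_+,\qquad x'_1,\dots,x'_{n'}\sim P .$$

The *profile* of $I$ is $(\nu,\eta)$, where $\nu$ is the law of $\ell(X)$ under $P$. It is the one-dimensional problem that would remain if $\ell$ were known. A *model* $\mathcal M$ is a set of profiles. Its minimax error is
$$\mathcal E(n,n',d)=\inf_{\hat\pi}\ \sup_I\ \mathbb E|\hat\pi-\pi|,$$
where $I$ ranges over all $d$-dimensional instances with profile in $\mathcal M$. The mean, covariance and shape of $P$ are all unknown.

Throughout, $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. Constants $c,C$ never depend on $d,n,n'$ or the instance.

## 3 Estimation without a Classifier

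### 3.1 Algorithm in Population

Fix $k\ge1$. Let $Q$ be a distribution with a log-concave density that approximates $P$. We call $(I,Q)$ *$\delta$-close* if
$$\Delta(P,Q):=\sup_{H\text{ a halfspace}}|P(H)-Q(H)|\le\delta .$$
Use coordinates in which $Q$ is isotropic, meaning that it has mean zero and identity covariance. Put
$$\mu=\mathbb E_+X,\qquad m_j=\mathbb E_+\langle\mu,X\rangle^j .$$

If $P=Q$ is Gaussian and $\ell(x)=\langle w,x\rangle$, then $\mu=\alpha w$ with $\alpha=\mathbb E[Gu(G)]$, and $m_j=\alpha^j\,\mathbb E[G^ju(G)]$. For other inputs, $\mu$ need not be parallel to $w$, and the law of the index depends on the unknown $w$. We handle both difficulties with cumulants.

Let $K_j$ be the $j$th cumulant tensor of $Q$. A *tree* is either a leaf $\bullet$ or a list $\tau=(\tau_1,\dots,\tau_j)$ of $j\ge2$ trees. Trees of the second kind are *proper*. Define vectors recursively by
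$$z_\bullet=\mu,\qquad z_\tau=K_{j+1}[z_{\tau_1},\dots,z_{\tau_j},\,\cdot\,].\tag{1}$$

The *signature* of $(I,Q)$ consists of $m_1,\dots,m_k$ and the numbers
$$\mathbb E_Q\prod_{i=1}^r\langle z_{\tau_i},X\rangle,\qquad \mathbb E_+\prod_{i=1}^r\langle z_{\tau_i},X\rangle\tag{2}$$
for all finite lists $\tau_1,\dots,\tau_r$ of proper trees. We enumerate these coordinates in an order that does not depend on $d$. The population algorithm reads the prior from finitely many of them.

### 3.2 Convergence to the Gaussian Limit

**Assumptions.** We require only that the one-dimensional problem be well posed.

**Assumption 1.** Every profile in $\mathcal M$ has $\pi\ge\pi_{\min}>0$. If $(\nu_m,\eta_m)\in\mathcal M$, $\nu_m\to\nu$ weakly and $\eta_m\to\eta$ pointwise, then $(\nu,\eta)\in\mathcal M$.

**Assumption 2.** If $(\nu,\eta_1),(\nu,\eta_2)\in\mathcal M$ and $u_1=u_2$ $\nu$-almost everywhere, then $\pi_1=\pi_2$. If $(\nu,\eta)\in\mathcal M$ and $u=1$ $\nu$-almost everywhere, then $\pi=1$.

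**Definition 1 (Moment gap).** Let $\omega_k$ be the supremum of $|\pi_1-\pi_2|$ over pairs of profiles in $\mathcal M$ with $\nu_1=\nu_2=N(0,1)$ and
$$\mathbb E[G^ju_1(G)]=\mathbb E[G^ju_2(G)],\qquad j=1,\dots,k .$$
If there is no such pair, let $\omega_k=0$.

The main theorem follows from three lemmas. Both assumptions are in force, and all proofs are in the Appendix.

**Lemma 1.** *Let $(I,Q)$ be $1/16$-close and $n\ge\sqrt d$. For fixed $j$ and fixed proper $\tau$, the estimators in Section 3.3 satisfy*
$$\mathbb E(\hat m_j-m_j)^2\le C\Big(\frac1n+\frac{d^j}{n^{j+1}}\Big),\qquad \mathbb E|\hat z_\tau-z_\tau|^2\le C\Big(\frac1n+\frac d{n^2}\Big).$$
*For all $N$ and $\delta>0$ there is $C$ such that, if $n\ge Cd^{k/(k+1)}$, the first $N$ signature coordinates are all estimated to within $\delta$ with probability at least $1-\delta$.*

**Lemma 2.** *For every $\epsilon>0$ there are $N$ and $0<\delta\le\min(1/16,\epsilon/4)$ with the following property. Take two $\delta$-close pairs, in any dimensions, whose first $N$ signature coordinates differ by at most $4\delta$. Then their priors differ by at most $\omega_k+\epsilon$.*

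**Lemma 3.** *Let $u_0,u_1:\mathbb R\to[0,U]$ satisfy $\mathbb Eu_i(G)=1$ and $\mathbb E[G^ju_0(G)]=\mathbb E[G^ju_1(G)]$ for $j\le k$. Draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$, and then draw $n$ points with density $u_i(\langle w,x\rangle)$ relative to $N(0,I_d)$. Let $\mathbb P_i$ be the law of these points. If $2\le\sqrt d\le n\le d$, then*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C(k,U)\,\big(n^{k+2}/d^{k+1}\big)^{1/2}.$$

Moment matching along a hidden direction is familiar from Diakonikolas et al. (2017), where the moments match those of a Gaussian. Here the two problems match only each other, and both may be easy to distinguish from Gaussian noise. We therefore bound the Fisher information along a path between them, using the cavity method (Talagrand, 2011).

**Theorem 1.** *Let $\mathcal M$ satisfy Assumptions 1 and 2. For every $k\ge1$ and $\epsilon>0$ there are $c,C,C'>0$, depending only on $(\mathcal M,k,\epsilon)$, such that the following hold.*

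1. *If $n\ge Cd^{k/(k+1)}$ and $n'\ge Cd$, then $\mathcal E(n,n',d)\le\omega_k/2+\epsilon$.*
2. *If also $n'\ge(2d)^{C'}$, this bound is attained with a number of real arithmetic operations polynomial in $d$.*
3. *If $d\ge C$ and $n\le cd^{(k+1)/(k+2)}$, then $\mathcal E(n,n',d)\ge\omega_k/2-\epsilon$ for every $n'$. This holds even if $P$ is known to be $N(0,I_d)$.*

*In particular, as $d\to\infty$ with $n'/d\to\infty$ and $d^{k/(k+1)}\ll n\ll d^{(k+1)/(k+2)}$,*
$$\mathcal E(n,n',d)\longrightarrow\frac{\omega_k}{2}.$$

**Necessity of monotonicity.** An anchor halfspace alone does not permit sublinear estimation. Take Gaussian inputs, $\eta(t)=\mathbf 1\{|t|\ge1\}$, and $w$ as in Lemma 3. Since $u$ is even, its Hermite expansion bounds the $\chi^2$-divergence of the positive sample from pure Gaussian noise by $\mathbb E\exp(Cn\langle w,w'\rangle^2)-1$, where $w'$ is an independent copy of $w$. This tends to zero if $n=o(d)$, so the problem cannot be distinguished from one with $\pi=1$. De et al. (2023) found the same obstruction for slabs.

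### 3.3 Algorithm

Take $N$ and $\delta$ from Lemma 2. For a grid point $g\in\delta\mathbb Z^N$, consider all $\delta$-close pairs whose first $N$ signature coordinates are each within $2\delta$ of those of $g$. Let $\Psi(g)$ be the midpoint of the range of their priors, or $0$ if there is no such pair. Each signature coordinate is bounded, so $\Psi$ is a finite table. It does not depend on $d$.

**Algorithm 1.**

1. Let $P_{n'}$ be the empirical law of the unlabeled data. Choose a log-concave $Q$ with $\Delta(Q,P_{n'})<\delta/2$, and change coordinates to make it isotropic. If there is no such $Q$, output $0$.
2. Split the positives into a sufficiently large constant number of blocks of equal size $n_0$. Hold out one block $B_0$, and let $\hat\mu_1,\hat\mu_2,\dots$ be the means of the others.
3. For $j\le k$, compute $\hat m_j=n_0^{-1}\sum_{x\in B_0}\prod_{l=1}^j\langle\hat\mu_l,x\rangle$.
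4. For each tree needed, compute $\hat z_\tau$ from (1), with a different block mean at each leaf. Substitute these vectors into (2), and replace $\mathbb E_+$ by the average over $B_0$.
5. Round the first $N$ estimated coordinates to the nearest grid point $g$, and output $\Psi(g)$.

We do not claim that the search in Step 1 is efficient. The polynomial-time version simply uses $P_{n'}$ in place of $Q$.

## 4 Applications

Let $n^*(\epsilon,d)$ be the least $n$ for which $\mathcal E(n,n',d)\le\epsilon$ for some $n'$. The upper bounds on $n^*$ below need only $n'=O(d)$.

### 4.1 Logistic Link

Fix $H>1$. The logistic model contains all profiles with
$$\eta(t)=\frac1{1+e^{-b-\beta t}},\qquad |b|\le H,\quad 1/H\le\beta\le H .$$

**Theorem 2.** *This model satisfies Assumptions 1 and 2, and $\omega_1>0=\omega_2$. Hence, for every fixed $0<\epsilon<\omega_1/2$,*
$$n^*(\epsilon,d)=\Theta(d^{2/3}).$$
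*If $P$ is known to be $N(0,I_d)$, a least-squares fit of $(b,\beta)$ to $(\hat m_1,\hat m_2)$ gives $\mathbb E|\hat\pi-\pi|\le C(n^{-1/2}+d\,n^{-3/2})$.*

The two statistics in the last statement take $O(nd)$ operations. Related moment estimators for labeled Gaussian data appear in Kong and Valiant (2018) and Chen et al. (2024).

### 4.2 Unknown Link with an Anchor Set

Fix $\gamma\in(0,1)$. The anchor model contains all profiles with $\nu\{\eta=1\}\ge\gamma$. The link need not be continuous.

**Theorem 3.** *This model satisfies Assumptions 1 and 2, and $e^{-Ck}\le\omega_k\le Ce^{-k/5}$ for all $k\ge1$. Hence, for all sufficiently small $\epsilon$ and all $d\ge d_0(\epsilon,\gamma)$,*
$$d^{\,1-C/\log(1/\epsilon)}\le n^*(\epsilon,d)\le d^{\,1-c/\log(1/\epsilon)} .$$
*Here $c$ and $C$ depend only on $\gamma$.*

### 4.3 Comparison with Classification

**Proposition 1.** *Let $P=N(0,I_d)$, let the link be known with $\pi\ge\pi_{\min}$, and let $2\le\sqrt d\le n\le d$. For every learning rule there is an index for which the expected misclassification probability is at least $\min(\pi,1-\pi)-C\sqrt{n/d}$.*

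Thus, in both models, the prior can be estimated accurately while no learning rule can guarantee a useful classifier.

The moment gap also applies to the implemented method of Kato et al. (2018). For a logistic score with affine logit $g$ and a candidate prior $\kappa$, their risk is
$$\mathbb E_P\log(1+e^{g(X)})-\kappa\,g(\mu).$$
Their population iteration therefore depends on $P_+$ only through $\mu$. Two Gaussian instances with the same index and the same first moment produce identical iterates. In the logistic model, its worst-case error is thus at least $\omega_1/2>0$ even with infinite data. This is compatible with their convergence theorem, which concerns unrestricted scores.

## 5 Discussion and Conclusion

For monotone index models with log-concave inputs, we found the limiting minimax error for the class-prior between each pair of consecutive critical sample sizes. In the logistic and anchor models, a fixed accuracy for the prior costs polynomially fewer positives than a nontrivial classifier.

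The constants in the general upper bound, and the table $\Psi$, are obtained non-constructively. Explicit rates beyond Gaussian inputs remain open. We also do not know whether polynomial time is possible with only $O(d)$ unlabeled examples, or whether the lower bound holds for each log-concave input distribution separately.

## Appendix A. Proof of Lemma 1

We use two known facts. In the first, log-concave laws may be degenerate.

**(F1)** (Borell, 1974.) Affine images and weak limits of log-concave laws are log-concave. If the covariance is nonsingular, there is a density that is positive on an open convex set of full measure. A real log-concave $Y$ with $\Pr(|Y|\le t)\ge3/4$ satisfies $\mathbb Ee^{c|Y|/t}\le C$. Consequently its $L^p$ norms are comparable for fixed finite $p$, moments determine log-concave laws, and their weak convergence implies convergence of all moments.

**(F2)** (Bizeul et al., 2026.) There is a universal $C_{\mathrm P}$ such that $\operatorname{Var}_Qf\le C_{\mathrm P}\,\mathbb E_Q|\nabla f|^2$ for all isotropic log-concave $Q$ and all polynomials $f$.

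The earlier bound $C_{\mathrm P}\le C\log(2d)$ of Klartag (2023) adds only a power of $\log(2d)$ to the bound for $\hat z_\tau$. It suffices for Theorem 1 with $k\ge2$, and for Theorems 2 and 3.

For a unit vector $a$, Chebyshev's inequality under $Q$ gives $P(|\langle a,X\rangle|\le4)\ge13/16$. Since $P_+\le P/\pi_{\min}$, (F1) gives
$$\|\langle a,X\rangle\|_{p}\le C_p|a|\quad\text{for all }a,\text{ under each of }Q,\ P,\ P_+ .\tag{3}$$
Hence $\mu$, each $z_\tau$, each signature coordinate, and the operator norm of $\Sigma=\operatorname{Cov}_+(X)$ are bounded independently of $d$.

**The moments.** Let $Z,Z'\sim P_+$ be independent. By (3) and Minkowski's inequality, $\|\,|Z|\,\|_p\le C_p\sqrt d$. Conditioning on $Z'$ then gives $\|Z^\top\Sigma Z'\|_p\le C_p\sqrt d$.

The estimator $\hat m_j$ is unbiased. Its conditional variance given the block means has expectation at most
$$\frac1{n_0}\,\mathbb E\Big(\langle\mu,Z\rangle^2+\frac{Z^\top\Sigma Z}{n_0}\Big)^j\le C\Big(\frac1n+\frac{d^j}{n^{j+1}}\Big).$$
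The variance of its conditional mean is
$$\sum_{i=1}^j\binom ji n_0^{-i}\,\mathbb E\Big[\big(\langle\mu,Z\rangle\langle\mu,Z'\rangle\big)^{j-i}(Z^\top\Sigma Z')^i\Big].$$
The term $i=1$ equals $j\,y^\top\Sigma y/n_0$, where $y=\mathbb E[\langle\mu,Z\rangle^{j-1}Z]$ is bounded by (3). Every other term is at most $C(\sqrt d/n)^i\le Cd/n^2$. Since $d/n^2\le1/n+d^j/n^{j+1}$, the first bound follows.

**The cumulants.** We need the following standard consequence of the Poincaré inequality:
$$\|K_{j+1}[a,\cdot,\dots,\cdot]\|_{\mathrm{HS}}\le j!\,C_{\mathrm P}^{j/2}|a| .\tag{4}$$
To prove it, let $\Lambda(\theta)=\log\mathbb E_Qe^{\langle\theta,X\rangle}$. For a symmetric $j$-tensor $B$, define the Appell polynomial
$$p_B(x)=\big\langle B,\nabla_\theta^j\,e^{\langle\theta,x\rangle-\Lambda(\theta)}\big|_{\theta=0}\big\rangle .$$
For $j\ge1$ it has mean zero under $Q$, and $\partial_ip_B=j\,p_{B[e_i,\cdot]}$. Induction with (F2) gives $\mathbb E_Qp_B^2\le(j!)^2C_{\mathrm P}^j\|B\|_{\mathrm{HS}}^2$.

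Differentiating $\partial_a\Lambda(\theta)=\mathbb E_Q[\langle a,X\rangle e^{\langle\theta,X\rangle-\Lambda(\theta)}]$ gives
$$\langle K_{j+1}[a,\cdot],B\rangle=\mathbb E_Q[\langle a,X\rangle p_B(X)].$$
Cauchy–Schwarz proves (4). Summing over a basis also gives $\|K_{j+1}\|_{\mathrm{HS}}^2\le C_jd$.

**The tree vectors.** We show by induction that $\hat z_\tau$ is unbiased, with covariance at most $(C/n)I_d$. This holds at a leaf.

For $\tau=(\tau_1,\dots,\tau_j)$, the errors $\xi_i=\hat z_{\tau_i}-z_{\tau_i}$ are independent and centered. Multilinearity gives
$$\hat z_\tau-z_\tau=\sum_{\emptyset\ne J\subseteq\{1,\dots,j\}}K_{j+1}\big[(\xi_i)_{i\in J},(z_{\tau_i})_{i\notin J},\,\cdot\,\big].$$
Put a unit vector in the last slot. By (4), the term indexed by $J$ then has second moment at most $Cn^{-|J|}$. This completes the induction.

Now leave the last slot free. If $J$ is a proper subset, some slot contains a bounded deterministic vector. Then (4) bounds the expected squared norm of the term by $Cn^{-|J|}$. For the full set $J$, the bound is $Cd/n^j\le Cd/n^2$, because $j\ge2$. This proves the second bound.

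Finally, the expressions in (2) are bounded multilinear functions of the tree vectors, by (3). When the $\hat z_\tau$ are bounded, averaging over $B_0$ adds conditional variance $O(1/n)$. All the error bounds become arbitrarily small when $n/d^{k/(k+1)}$ is large. Markov's inequality and a union bound prove the last claim. ∎

## Appendix B. Proof of Lemma 2

We first prove an auxiliary lemma.

**Lemma 4.** *Let $(R_1,R_2)$ be centered and log-concave, and let $f_1,f_2$ be bounded and nondecreasing. If $f_1(R_1)=f_2(R_2)$ almost surely and this variable is not constant, then $R_2=\lambda R_1$ for some $\lambda>0$.*

*Proof.* Suppose that the covariance is nonsingular. By (F1), $f_1(x)=f_2(y)$ almost everywhere on an open convex set of full measure. Both distributional partial derivatives of this function vanish, so it is constant, a contradiction.

Thus $R_1$ and $R_2$ are linearly dependent, and neither is zero. If $\lambda<0$, then $\operatorname{Var}f_1(R_1)=\operatorname{Cov}(f_1(R_1),f_2(\lambda R_1))\le0$, which is again a contradiction. ∎

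Suppose that Lemma 2 fails. Then there are two sequences of pairs with the following properties: $\Delta(P,Q)\to0$ along both, the difference in every signature coordinate tends to zero, and the priors differ by more than $\omega_k+\epsilon$.

**Step 1: passing to a limit.** Consider either sequence. By (3), a diagonal argument and Helly's selection theorem, we can pass to a subsequence on which the links converge pointwise to some $\eta$ and, under $P$,
$$\big(\ell(X),(\langle z_\tau,X\rangle)_\tau\big)\longrightarrow\big(T,(Y_\tau)_\tau\big)$$
in finite-dimensional distributions. Since $\Delta(P,Q)\to0$, the Cramér–Wold theorem gives the same limit under $Q$. By (F1), all moments converge under both laws. The limit variables are therefore centered, and $\mathbb ET^2=1$.

The variable $T$ has a density, so it is almost surely a continuity point of $\eta$. By monotonicity, the posterior converges to $\eta(T)$ jointly with the variables above. Hence the priors converge to $\pi=\mathbb E\eta(T)$. Polynomial expectations under $P_+$ converge to expectations weighted by $u(T)$, where $u=\eta/\pi$. The limit profile belongs to $\mathcal M$ by Assumption 1.

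Let $\mathcal L$ be the closed linear span of $T$ and all $Y_\tau$ in $L^2$. Its elements are jointly log-concave, so joint cumulants are continuous on it by (F1). Write $M=Y_\bullet$.

Before taking the limit, every affine function $L$ satisfies $\mathbb E_+L=\mathbb E_QL+\mathbb E_Q[L\langle\mu,X\rangle]$. This identity and (1) pass to the limit. For all $L\in\mathcal L$ and $j\ge2$, they give
$$\mathbb E[u(T)L]=\mathbb E[ML],\tag{5}$$
$$\operatorname{cum}(L,Y_{\tau_1},\dots,Y_{\tau_j})=\mathbb E\big[L\,Y_{(\tau_1,\dots,\tau_j)}\big].\tag{6}$$

The limit of $m_1$ is $\mathbb E[u(T)M]=\mathbb EM^2$. It vanishes if $u(T)$ is constant. Conversely, if it vanishes, then $\mathbb E[u(T)T]=0$ by (5), so $u(T)$ is constant by monotonicity.

The two sequences have the same limit of $m_1$. If it is zero, both limiting priors equal $1$ by Assumption 2, a contradiction. We may therefore assume that $u(T)$ is nonconstant in both limits.

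**Step 2: the structure of a limit.** Let $\mathcal S$ be the closed span of the $Y_\tau$ with $\tau$ proper. Let $A$ be the orthogonal projection of $M$ onto $\mathcal S$, and let $\mathcal H=\mathcal S+\mathbb RM$. By (6), multilinearity and continuity,
$$\operatorname{cum}(L,V_1,\dots,V_j)=0\quad\text{if }L\in\mathcal L,\ L\perp\mathcal S,\ j\ge2,\ V_1,\dots,V_j\in\mathcal H .\tag{7}$$

Apply (7) to $L=M-A$. All its joint cumulants of order at least three with elements of $\mathcal H$ vanish, and it is uncorrelated with $\mathcal S$. Thus it is Gaussian and independent of $\mathcal S$. Write
$$M=A+\alpha G,\qquad\alpha\ge0,$$
where $G$ is standard normal and independent of $\mathcal S$.

Next let $V$ be the projection of $T$ onto $\mathcal H$. By (7), centering and orthogonality, $\operatorname{cum}(T-V,V,\dots,V)=0$ for any number of copies of $V$. Hence $\mathbb E[(T-V)e^{tV}]=0$ for all small $t$, and so $\mathbb E[T-V\mid V]=0$. Together with (5), this gives
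$$\mathbb E\big[(u(T)-u(V))(T-V)\big]=\mathbb E[M(T-V)]=0 .$$
The integrand is nonnegative, so $u(T)=u(V)$ almost surely. This use of monotonicity is the one behind the Isotron (Kalai and Sastry, 2009).

Lemma 4 now shows that $T$ is a multiple of $V$, so $T\in\mathcal H$. Consequently
$$T=S+\rho G\qquad\text{for some }S\in\mathcal S,$$
with $\rho=0$ if $\alpha=0$. If $\alpha>0$, then (5) gives $\mathbb E[u(S+\rho G)G]=\alpha$, which forces $\rho>0$.

**Step 3: comparing the limits.** Index the two limits by $i=1,2$. By the first family in (2), the variables $(Y_\tau)_{\tau\text{ proper}}$ have the same law in both. We can therefore realize both limits with the same $\mathcal S$ and the same $G$.

By the second family in (2), their laws weighted by $u_i(T_i)$ have the same moments. These weighted laws have exponential tails, so they coincide. Thus
$$\mathbb E[u_1(T_1)\mid\mathcal S]=\mathbb E[u_2(T_2)\mid\mathcal S].\tag{8}$$
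Equations (5) and (8) give $A_1=A_2=:A$. Equality of $m_1$ then gives $\alpha_1=\alpha_2=:\alpha$.

If $\alpha=0$, then (8) says that $u_1(T_1)=u_2(T_2)$. Lemma 4 and the unit variances give $T_1=T_2$. Assumption 2 gives $\pi_1=\pi_2$.

Suppose that $\alpha>0$. The functions $f_i(s)=\mathbb Eu_i(s+\rho_iG)$ are real-analytic and strictly increasing. Equation (8) reads $f_1(S_1)=f_2(S_2)$. There are two cases.

*The variable $f_1(S_1)$ is not constant.* Lemma 4 gives $S_2=\lambda S_1$ with $\lambda>0$. Then $f_1(s)=f_2(\lambda s)$ on an interval, and hence on $\mathbb R$. Gaussian integration by parts gives
$$\rho_2\,\mathbb Ef_2'(S_2)=\alpha=\rho_1\,\mathbb Ef_1'(S_1)=\lambda\rho_1\,\mathbb Ef_2'(S_2).$$
Therefore $\rho_2=\lambda\rho_1$ and $T_2=\lambda T_1$, so $\lambda=1$. Gaussian convolution is injective on bounded functions, so $u_1=u_2$ almost everywhere. Assumption 2 again gives $\pi_1=\pi_2$.

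*The variable $f_1(S_1)$ is constant.* Then $S_1=S_2=0$ and $T_1=T_2=G$. By (5), $\mathbb EA^2=\mathbb E[u_1(G)A]=0$. The limit of $m_j$ is therefore $\alpha^j\,\mathbb E[G^ju_i(G)]$. Both profiles are Gaussian and share $k$ moments, so $|\pi_1-\pi_2|\le\omega_k$.

Every case contradicts $|\pi_1-\pi_2|\ge\omega_k+\epsilon$. ∎

## Appendix C. Proof of Lemma 3

Put $r=n/d$. We need two auxiliary estimates.

**Lemma 5.** *Let $0\le u\le U$ and $\mathbb Eu(G)=1$. Generate $w$ and at most $n$ points as in Lemma 3. Let $w^1,w^2$ be conditionally independent draws from the posterior of $w$. Then $\mathbb E|\langle w^1,w^2\rangle|^p\le C(p,U)\,r^p$ for every $p\ge1$.*

*Proof.* It suffices to treat even integers $p$. The likelihood ratio of the sample relative to Gaussian noise is below $e^{-n}$ with probability at most $e^{-n}$. Since $n\ge\sqrt d$, this probability is at most $C_pr^p$. Outside that event, the posterior density $f$ relative to the uniform law is at most $(eU)^n$.

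Let $f_j$ be the degree-$j$ Fourier–Walsh part of $f$. Bonami's inequality states that $\|f_j\|_q\le(q-1)^{j/2}\|f_j\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). With $q=n$ and $\mathbb Ef=1$, Hölder's inequality gives
$$\|f_j\|_2^2=\mathbb E[ff_j]\le\|f\|_\infty^{1/n}\,n^{j/2}\|f_j\|_2 .$$
Thus $\|f_j\|_2^2\le Cn^j$.

Expand $\langle w^1,w^2\rangle^p$ over $p$-tuples of coordinates. A given set of size $j$ is the set of coordinates of odd multiplicity in at most $C_pd^{(p-j)/2}$ tuples. The posterior moment is therefore at most
$$Cd^{-p}\sum_{j\le p}d^{(p-j)/2}n^j\le Cr^p.\qquad∎$$

The next estimate is a form of the Gaussian diagram bound; compare Taqqu (1977).

**Lemma 6.** *Let $w^1,\dots,w^m$ be unit vectors and $R=\max_{l\ne l'}|\langle w^l,w^{l'}\rangle|$. Let $g,g'\sim N(0,I_d)$ be independent.*

*(a) If $f_1,\dots,f_m$ are bounded and $\mathbb E[G^jf_1(G)]=0$ for $0\le j\le k$, where $k\ge0$, then $|\mathbb E\prod_lf_l(\langle w^l,g\rangle)|\le CR^{k+1}$.*

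*(b) If $m$ is even and $F:\mathbb R^2\to\mathbb R$ is bounded with standard Gaussian mean zero, then $|\mathbb E\prod_lF(\langle w^l,g\rangle,\langle w^l,g'\rangle)|\le CR^{m/2}$.*

*The constants depend only on $m$, $k$ and the bounds on the functions.*

*Proof.* Both claims are trivial if $R>1/(2m)$. Otherwise, each expectation is the integral of a bounded function against a Gaussian density whose covariance has spectrum in $[1/2,3/2]$. It is a smooth function of the correlations $R_{ll'}$, with bounded derivatives of every fixed order.

On the density, $\partial/\partial R_{ll'}$ acts as $\nabla_l\cdot\nabla_{l'}$, where $\nabla_l$ differentiates in the argument of the $l$th factor. At zero correlation, a derivative of the expectation is therefore a sum of products of integrals. The $l$th integral pairs the $l$th function with a Hermite polynomial, whose degree is the number of differentiations involving $l$.

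In (a), the first integral vanishes for every derivative of order at most $k$. In (b), a derivative of order below $m/2$ leaves some index untouched, and that integral vanishes. Taylor's theorem proves both bounds. ∎

We now prove Lemma 3. For $0<t<1$, put $h=u_1-u_0$, $u=u_0+th$ and $\theta=\min(t,1-t)$. Then $|h|\le u/\theta$ and $|h|\le U$. Let
$$L_t=\mathbb E_w\prod_{i=1}^nu(\langle w,x_i\rangle),\qquad J_t=\mathbb E_{\mathrm{Gauss}}\big[(\partial_tL_t)^2/L_t\big],$$
with the convention $0/0=0$. By Cauchy–Schwarz,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac12\int_0^1\sqrt{J_t}\,dt.\tag{9}$$

Let $\mathbb E^*$ denote expectation when $x_3,\dots,x_n$ come from the mixture associated with $u$, and $x_1,x_2$ are independent standard Gaussian vectors. Let $[\,\cdot\,]_*$ be the posterior average over $w$ given $x_3,\dots,x_n$. Writing $a_i=\langle w,x_i\rangle$, define
$$D=[u(a_1)u(a_2)]_*,\qquad N_1=[h(a_1)u(a_2)]_*,\qquad N_2=[u(a_1)h(a_2)]_* .$$
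Differentiating the product and using symmetry gives
$$J_t=n\,\mathbb E^*\frac{N_1^2}{D}+n(n-1)\,\mathbb E^*\frac{N_1N_2}{D}.\tag{10}$$

If $D=0$, then $N_1=N_2=0$. Otherwise take $m=4k+4$ and use
$$\frac1D=\sum_{j<m}(1-D)^j+\frac{(1-D)^m}{D}.$$

Consider first the polynomial part. Write $N_1N_2D^j$ as an average over $j+2$ independent posterior draws. For fixed draws, the integrals over $x_1$ and $x_2$ factorize, and each contains a factor $h$. Lemma 6(a) applies to both. For $N_1^2D^j$, it applies to the integral over $x_1$, and the other integral is bounded. Lemma 5 then gives
$$|\mathbb E^*N_1N_2D^j|\le Cr^{2k+2},\qquad|\mathbb E^*N_1^2D^j|\le Cr^{k+1}.$$

For the remainder, $|N_1|\le D/\theta$ and $|N_i|\le U^2$, so $|N_1N_i|/D\le U^2/\theta$ for $i=1,2$. Apply Lemma 6(b) with $F(a,a')=1-u(a)u(a')$, followed by Lemma 5. This gives $\mathbb E^*(1-D)^m\le Cr^{2k+2}$.

With $s=nr^{k+1}=n^{k+2}/d^{k+1}$, equation (10) now yields
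$$J_t\le C(s+s^2)/\theta .$$
Since $\theta^{-1/2}$ is integrable, (9) proves the lemma for $s\le1$. For $s>1$ it is trivial. ∎

## Appendix D. Proof of Theorem 1

**Part 1.** The VC inequality for halfspaces gives $\mathbb E\Delta(P,P_{n'})\le C\sqrt{d/n'}$. For $n'\ge Cd$, we thus have $\Delta(P,P_{n'})<\delta/2$ with probability at least $1-\epsilon/4$.

In Step 1 of the algorithm, take the first suitable member of a fixed countable family that is dense in total variation among log-concave densities. On the event above it exists, and $(I,Q)$ is $\delta$-close. The choice is independent of the positives.

By Lemma 1, outside a further event of probability at most $\epsilon/4$, the grid point $g$ is within $3\delta/2$ of the true signature in each of its $N$ coordinates. The true pair is then among those that define $\Psi(g)$. By Lemma 2, their priors lie in an interval of length at most $\omega_k+\epsilon$. Hence $|\hat\pi-\pi|\le(\omega_k+\epsilon)/2$. The failure events add at most $\epsilon/2$ to the expected error.

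**Part 2.** Discard positives so that $n=O(d)$ while the hypothesis on $n$ still holds. The procedure is affine-invariant, so we may assume that $P$ is isotropic. Compare the run that uses $Q=P$ with the run that uses $P_{n'}$.

Each of the $N$ estimates is a polynomial of bounded degree in the whitened positives and the moments of the whitened reference law up to a fixed order. It has $(2d)^{O(1)}$ terms with bounded coefficients.

Fix $K$. By (3), Chebyshev's inequality and a union bound, $(2d)^{C'}$ unlabeled points suffice for the following to hold with probability at least $1-\epsilon/4$: all these inputs are bounded by a power of $2d$ that does not depend on $K$, and they differ between the two runs by at most $(2d)^{-K}$.

For large enough $K$, the estimates differ by at most $\delta/2$. The grid point is then within $2\delta$ of the signature of $(I,P)$, and the argument of Part 1 applies. Whitening, evaluating the polynomials and reading the table take polynomially many operations.

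**Part 3.** There is nothing to prove if $\omega_k=0$. Otherwise, choose two Gaussian profiles that share $k$ moments and whose priors satisfy $|\pi_0-\pi_1|\ge\omega_k-\epsilon$. Additional data can only help, so take $n=\lfloor cd^{(k+1)/(k+2)}\rfloor$. This is at least $\sqrt d$ for large $d$.

For small $c$, Lemma 3 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\epsilon$. The unlabeled data have the same law in both problems and are independent of $w$. Every estimator therefore has average error at least
$$\tfrac12|\pi_0-\pi_1|\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big)\ge\omega_k/2-\epsilon.\qquad∎$$

## Appendix E. Proof of Theorem 2

Assumption 1 follows from compactness of the parameter set and the bound $\nu([-2,2])\ge3/4$. If two logistic ratios agree on an interval, they agree on $\mathbb R$ by analyticity. Their limits at $+\infty$ are $1/\pi_1$ and $1/\pi_2$, so the priors agree. No logistic ratio is constant on an interval. This proves Assumption 2.

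**One moment is not enough.** Let $\alpha(b,\beta)=\mathbb E[Gu(G)]$. At $b=0$, the prior is $1/2$ and
$$\alpha(0,\beta)=\mathbb E[G\tanh(\beta G/2)],$$
which is strictly increasing in $\beta$. For small $b\ne0$, continuity gives $\beta\in[1/H,H]$ with $\alpha(0,\beta)=\alpha(b,1)$. The prior at $(b,1)$ is not $1/2$. Hence $\omega_1>0$.

**Two moments are enough.** A nonzero bounded continuous function with at most two sign changes cannot be orthogonal to all quadratics under the Gaussian law. Indeed, we can choose a polynomial of degree at most two with the same signs.

The difference $u_1-u_2$ has the sign of
$$\frac1{u_2(t)}-\frac1{u_1(t)}=\pi_2-\pi_1+\pi_2e^{-b_2-\beta_2t}-\pi_1e^{-b_1-\beta_1t}.$$
The derivative of this function vanishes at most once, unless it vanishes identically. There are thus at most two sign changes. Equality of the moments of orders $0,1,2$ forces $u_1=u_2$, so $\omega_2=0$.

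Theorem 1, used with $k=2$ for the upper bound and $k=1$ for the lower bound, gives $n^*=\Theta(d^{2/3})$.

**The Gaussian rate.** Since $\alpha>0$, the preceding argument shows that the smooth map
$$(b,\beta)\mapsto(m_1,m_2)=\big(\alpha^2,\ \alpha^2\,\mathbb E[G^2u(G)]\big)$$
is injective. The derivative $\dot u$ in a direction $(\dot b,\dot\beta)\ne0$ has the sign of
$$\dot b+\dot\beta t-(\dot\pi/\pi)(1+e^{b+\beta t}).$$
This function is not identically zero, and it is convex or concave. So $\dot u$ is not orthogonal to all quadratics. As $\mathbb E\dot u(G)=0$, the Jacobian of the map is nonsingular.

The map therefore has a Lipschitz inverse on the image of the compact parameter set. The least-squares fit satisfies $|\hat\pi-\pi|\le C|(\hat m_1,\hat m_2)-(m_1,m_2)|$, and Lemma 1 gives the rate. For $n<\sqrt d$, the claimed bound is trivial. ∎

## Appendix F. Proof of Theorem 3

In this model $\pi\ge\gamma$, and $\eta=1$ to the right of the upper $\gamma$-quantile of $\nu$. That quantile is continuous under weak convergence of standardized log-concave laws, which proves Assumption 1. Assumption 2 holds because the $\nu$-essential supremum of $u$ is $1/\pi$. Let $t_0=\Phi^{-1}(1-\gamma)$.

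**Upper bound on $\omega_k$.** Since $\omega_k$ is nonincreasing, it suffices to consider large even $k$. Take two Gaussian profiles that share $k$ moments, with $\pi_1\le\pi_2$. Then
$$u_1-u_2\ge1/\pi_1-1/\pi_2\ge\pi_2-\pi_1\quad\text{on }(t_0,\infty),$$
and $u_1-u_2\ge-1/\gamma$ everywhere. Testing against $q(t)=(1+t/\sqrt k)^k\ge0$ gives
$$(\pi_2-\pi_1)\,\mathbb E[q(G);G>t_0]\le\gamma^{-1}\,\mathbb E[q(G);G\le t_0].$$

The inequality $(1+y)^2\le e^{2y+y^2}$ gives $q(t)\le e^{t\sqrt k+t^2/2}$. The expectation on the right is therefore at most $e^{t_0\sqrt k}$. For large $k$, the expectation on the left is at least $(3/2)^k\Pr(G>\sqrt k/2)\ge e^{k/4}$. Thus $\omega_k\le Ce^{-k/5}$.

**Lower bound on $\omega_k$.** For $0\le j\le k$, put
$$s_j=t_0-j/\sqrt k,\qquad c_j=\lambda\binom kj\Big/\varphi(s_j),$$
where $\lambda$ is chosen so that $\sum_jc_j=1$. Then $\lambda\ge e^{-Ck}$. For $i=0,1$, define
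$$u_i(t)=1+\sum_{j\equiv i\ (\mathrm{mod}\ 2)}c_j\big(\mathbf 1\{t\ge s_j\}-1+\Phi(s_j)\big).$$
These functions are nondecreasing, take values in $[0,2]$, have Gaussian mean $1$, and are constant on $[t_0,\infty)$. With $\pi_i=1/u_i(t_0)$ and $\eta_i=\pi_iu_i$, they define profiles in the model.

For the Hermite polynomial $\mathrm{He}_l$ with $1\le l\le k$,
$$\mathbb E[(u_0-u_1)(G)\,\mathrm{He}_l(G)]=\lambda\sum_j(-1)^j\binom kj\mathrm{He}_{l-1}(s_j)=0,$$
because a $k$th finite difference annihilates polynomials of degree below $k$. So the profiles share $k$ moments.

Using $\Phi(s)/\varphi(s)=\int_0^\infty e^{sx-x^2/2}dx$, we obtain
$$\frac1{\pi_0}-\frac1{\pi_1}=\lambda\int_0^\infty e^{t_0x-x^2/2}\big(1-e^{-x/\sqrt k}\big)^k\,dx\ge e^{-Ck}.$$
The last step restricts the integral to $[\sqrt k,\sqrt k+1]$. Both priors are at least $1/2$, so $\omega_k\ge e^{-Ck}$ after increasing $C$.

**Sample complexity.** For the upper bound, apply Part 1 of Theorem 1 with tolerance $\epsilon/2$ and some $k=O(\log(1/\epsilon))$ such that $\omega_k\le\epsilon$. For the lower bound, apply Part 3 with tolerance $\epsilon/2$ and some $k=\Omega(\log(1/\epsilon))$ such that $\omega_k\ge4\epsilon$. For large $d$, the multiplicative constants can be absorbed into the exponents. ∎

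## Appendix G. Proof of Proposition 1

Draw $w$ as in Lemma 3. A rule $h:\mathbb R^d\to\{0,1\}$, with $1$ denoting the positive class, has error
$$\pi+(1-2\pi)\,\mathbb E_Ph-2\pi\,\mathbb E_P\big[(u(\langle w,X\rangle)-1)\,h(X)\big].$$
The first two terms sum to at least $\min(\pi,1-\pi)$.

Condition on the training data and average the last expectation over the posterior of $w$. By Cauchy–Schwarz, the result is at most the $L^2(P)$ norm of the posterior mean of $u(\langle w,\cdot\rangle)-1$. By Lemma 6(a) with $k=0$ and Lemma 5, the expected square of this norm is at most $C\,\mathbb E|\langle w^1,w^2\rangle|\le Cn/d$. The claimed bound thus holds on average over $w$, and hence for some $w$. ∎
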